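# Partial validation of a computer code via mixture model estimation: a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamary, Keller, Barbillon, Gœury and Parent (2019) validate a computer code by fitting a mixture of the pure code and its discrepancy-corrected version. In their case study, the mixture weight $\alpha$ is read as the proportion of observations for which the code is valid. We ask when this reading is correct. We consider a code that is exact on a fraction $p$ of its input domain, observed through $n$ measurements with small noise level $\lambda_n$, and we keep the full hierarchical prior of that paper. We prove that the posterior of $\alpha$ concentrates at $p$ if and only if $n\lambda_n\to0$, so that additional measurements damage the diagnosis. When $n\lambda_n$ is of order one, a phase transition occurs. Let $R$ be the squared Sobolev norm of the discrepancy divided by $(n\lambda_n)^2$. For a discrepancy orthogonal to the code and $R>2$, the weight collapses to zero exactly when $p\le\sqrt{2(R+1)}/(R+2)$. Without orthogonality, we give explicit conditions on both sides of the transition. We also show that the collapse then moves the calibration parameter from its true value to a wrong one.

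**Keywords:** Mixture estimation model, computer code validation, calibration, phase transition.

## 1 Introduction

A computer code is often right in one operating regime and wrong in another. A hydraulic code, for instance, may describe a river well until the river leaves its bed. Kennedy and O'Hagan (2001) account for code error by a Gaussian process discrepancy, and Damblin et al. (2016) use a Bayes factor to decide whether this term is needed. Such a decision concerns the whole input domain at once.

Kamary et al. (2019), building on Kamary et al. (2014), instead let each observation choose between the pure code and the corrected one. This suggests a local diagnosis. In their study of the Garonne river, the mixture weight is interpreted as a proportion of valid predictions, and a probability of bias is reported for each measurement.

The available theory does not cover this interpretation. Rousseau and Mengersen (2011) and Kamary et al. (2014) treat identically distributed data and finite-dimensional components. The closest work is that of Soleimani et al. (2026), who simulate a code that is valid at 20 of 45 design points. They find a weight near zero and bias probabilities near one everywhere, and they propose a thresholded allocation rule as a remedy. This evidence is numerical. To our knowledge, it has not been asked for which sample sizes and noise levels the original mixture succeeds.

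We answer this question with a necessary and sufficient condition for consistency and a closed formula for the point at which the weight collapses. The answer also bears on calibration. Tuo and Wu (2016) showed, for noiseless data and a fixed smooth kernel, that Kennedy–O'Hagan calibration converges to the parameter minimizing the native-space norm of the discrepancy. We show that the mixture recovers the true parameter before the collapse and returns this minimizer after it.

Two ideas in the proofs come from statistical physics. The upper bounds use constrained annealing in the sense of Morita (1964). The proof of Theorem 1(b) adapts the usual comparison of entropy and energy in pinning models (Giacomin, 2007).

Section 2 describes the models and the data. Section 3 gives the prior and the theorems, which Section 4 applies to two examples. The proofs are in the appendices.

## 2 Models in competition for a partly valid code

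Let $x_i=i/n$ for $i=1,\dots,n$, and let $g(x)\theta$, $\theta\in\mathbb R^d$, be a linear code. The pure code $\mathfrak M_0$ and the corrected code $\mathfrak M_1$ are embedded in
$$
\mathfrak M_\alpha:\quad y_i\sim\alpha\,\mathcal N\big(g(x_i)\theta,\lambda^2\big)+(1-\alpha)\,\mathcal N\big(g(x_i)\theta+\delta(x_i),\lambda^2\big).
$$
The label $\zeta_i\in\{0,1\}$ gives the component of $y_i$. We write $S=\{i:\zeta_i=0\}$ for the observations allocated to the pure code.

The field data are generated as
$$
y_i=r(x_i)+\lambda_nz_i,\qquad z_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\qquad\lambda_n\to0,
$$
under two assumptions.

* **(A1)** The functions $g_1,\dots,g_d$ are analytic and linearly independent on $[0,1]$, and $r\in H^1[0,1]$.
* **(A2)** For some $\theta^*$, the validity region $A=\{x:r(x)=g(x)\theta^*\}$ is a finite union of intervals and points, of total length $p\in(0,1)$. For $\theta\ne\theta^*$, the set $\{r=g\theta\}$ has measure zero.

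Thus $\theta^*$, $A$ and $p$ are determined by $r$. We put $A_n=\{i:x_i\in A\}$ and $f_\theta=r-g\theta$.

## 3 Asymptotic analysis of the mixture model

### 3.1 Prior choice

We use the prior of Kamary et al. (2019). The shared parameters have density $\pi(\theta,\lambda)=1/\lambda$. The discrepancy is a centered Gaussian process with covariance $(\lambda^2/k)\exp(-|x-x'|/\gamma)$. The parameters $\alpha$, $k$ and $\gamma$ have independent Beta priors with arbitrary fixed hyperparameters.

The relevant size of a discrepancy is
$$
\|f\|^2=\int_0^1(f'^2+f^2)+f(0)^2+f(1)^2,
$$
which is twice the squared native-space norm of the kernel $e^{-|x-x'|}$. Define
$$
R_n(\theta)=\frac{\|f_\theta\|^2}{(n\lambda_n)^2},\qquad R_n=R_n(\theta^*),\qquad\theta_0=\arg\min_\theta\|f_\theta\|.
$$
Roughly, $R_n$ compares the squared change of the discrepancy between neighboring inputs with the noise variance. We call the discrepancy *orthogonal to the code* when $\theta_0=\theta^*$.

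An event holds *a posteriori* if its posterior probability tends to one in probability. Convergence a posteriori is defined accordingly.

### 3.2 Estimation of the valid proportion

**Theorem 1.** *The weight $\alpha$ converges to $p$ a posteriori if and only if $n\lambda_n\to0$. More precisely, the following hold a posteriori.*

* *(a) If $R_n\to\infty$, then $\alpha\to p$, $\theta\to\theta^*$ and $|S\triangle A_n|/n\to0$.*
* *(b) If $R_n\to R\in(0,\infty)$, then $\alpha\le p-\eta$ for some $\eta>0$.*
* *(c) If $R_n\to R\in[0,\infty)$, then $\alpha\le1-\exp\{-R^{1/3}/(1-p)\}+\eta$ for every $\eta>0$. In particular, $\alpha\to0$ when $n\lambda_n\to\infty$.*

**Proof:** See Appendix B. ∎

In case (a), the bias probabilities $\mathbb P(\zeta_i=1\mid y)$ approach the indicator of $x_i\notin A$ at all but $o(n)$ inputs. When $\alpha\to0$, they approach one at all but $o(n)$ inputs, even if the code is exact on 99% of its domain.

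### 3.3 Collapse of the mixture weight

In the next two theorems we assume that
$$
R_n\to R<\infty,\qquad R_n(\theta_0)\to R_0>2,
$$
and we set
$$
p_c=\frac{\sqrt{2(R+1)}}{R+2}.
$$

**Theorem 2.** *The following hold a posteriori.*

* *(a) If $p\le p_c$, then $\alpha\to0$ and $\theta\to\theta_0$.*
* *(b) If $p>p_c$ and the discrepancy is orthogonal to the code, then $\alpha\ge\eta$ for some $\eta>0$.*

**Proof:** See Appendix C. ∎

Given $R$, the threshold does not depend on the code, the shape of $A$ or the Beta hyperparameters. Its value has a simple explanation. Model $\mathfrak M_1$ can interpolate the data, treating the standardized residuals as a random walk with step variance $R+2$. Moving one valid observation to $\mathfrak M_0$ then multiplies the likelihood by a factor of mean $1/p_c$, and only a fraction $p$ of the observations can be moved. The main work is to show that no collective move, combined with any change of hyperparameters, succeeds earlier.

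Without orthogonality, the posterior must also choose between $\theta^*$ and $\theta_0$. Write $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$.

**Theorem 3.** *Let $p>p_c$. The following hold a posteriori.*

* *(a) $\alpha\to0$ and $\theta\to\theta_0$ if*
$$
2p\log\frac{p(1-p_c)}{p_c(1-p)}\le\log\frac{R+2}{R_0+2}.
$$
* *(b) $\alpha\ge\eta$ for some $\eta>0$, and $\theta\to\theta^*$, if*
$$
2\,\mathrm{Ent}(p)+(1-p)\log\Big(4+\frac R{1-p}\Big)<\log(R_0+2).
$$

**Proof:** See Appendix C. ∎

For small $p$, these conditions locate the transition up to an absolute constant. Fix $\varrho=R/R_0>1$ and write $R=Kp^{-2}\varrho^{1/p}$. Expanding both conditions as $p\to0$ shows that (a) applies for $K<2$ and (b) for $K>e^3$. Confounding therefore reduces the usable sample size by a factor of order $\varrho^{1/(2p)}$.

## 4 Illustration

**Example 4.1 (orthogonal discrepancy).** Take the code $g(x)=(1,x,x^2)$ used by Kamary et al. (2019). Let $f_{\theta^*}$ vanish on $[0,1/2]$ and equal $(P_5-P_3)(4x-3)$ on $[1/2,1]$, where $P_j$ is the Legendre polynomial of degree $j$. Integration by parts gives $\theta_0=\theta^*$, and $\|f_{\theta^*}\|^2=72+9/77$.

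Here $p=1/2$, and $p_c=1/2$ at $R=2+2\sqrt2$. This corresponds to $n\lambda_n\to c_*\approx3.86$. The weight stays away from zero when $\lim n\lambda_n<c_*$. It tends to zero when the limit lies in $[c_*,6]$, although the code is exact on half of its domain.

**Example 4.2 (change of regime).** Take $g(x)=x$ and $r(x)=\theta^*x+(x-1/2)_+^2$. Then
$$
\|f_{\theta^*}\|^2=113/480,\qquad\theta_0=\theta^*+103/448,\qquad\varrho\approx2.10.
$$
If $n\lambda_n\to0.04$, Theorem 3(b) gives $\theta\to\theta^*$. If $n\lambda_n\to0.15$, Theorem 3(a) gives $\alpha\to0$ and $\theta\to\theta_0\approx\theta^*+0.23$. With the same measuring instrument, fewer than four times as many observations turn a correct calibration into a wrong one.

## Conclusion

The mixture weight estimates the proportion of validity exactly when the noise is small compared with the change of the discrepancy between neighboring inputs. In that regime the mixture also resolves the confounding between calibration and discrepancy. As the design becomes denser, the weight first underestimates $p$ and then collapses, at an explicit point in the orthogonal case.

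Theorems 2 and 3 do not cover $0<R_0\le2$, where we have only the bounds of Theorem 1. The analysis is limited to a regular one-dimensional design and a discrepancy in $H^1$. It also uses prior mass near $k=0$, so it does not apply to the truncated prior of Soleimani et al. (2026).

## A Bounds on the marginal likelihood

The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Notation

We work in units of $\lambda_n$. Put $\vartheta=(\theta,\lambda,k,\gamma)$ and
$$
F=\big(f_\theta(x_i)/\lambda_n\big)_i,\quad W=z+F,\quad s=\lambda/\lambda_n,\quad\sigma^2=s^2/k,\quad\rho=e^{-1/(n\gamma)},\quad v=\sigma^2(1-\rho^2).
$$
Note that $1-\rho\ge1-e^{-1/n}\ge1/(2n)$. Let $\Sigma=(\sigma^2\rho^{|i-j|})$ and $T=S^c$, and let $D$ be the diagonal indicator matrix of $T$. After integrating out $\delta$, the likelihood of $(S,\vartheta)$ is proportional to
$$
L=(\det\Gamma)^{-1/2}e^{-Q/2},\qquad\Gamma=s^2I+D\Sigma D,\qquad Q=W^\top\Gamma^{-1}W.
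$$
The beta-binomial prior of $S$ satisfies
$$
n^{-C}\le\binom n{|S|}\pi(S)\le1.\tag{1}
$$
Given $S$, the weight has a Beta posterior, and $\alpha-|S|/n\to0$. It therefore suffices to study $|S|/n$.

For a set $\mathcal R$ of pairs $(S,\vartheta)$, write $m(\mathcal R)=\sum_S\pi(S)\int\mathbf 1_{\mathcal R}L\,d\pi(\vartheta)$, and write $m$ for the total mass. Let $\Delta$ be the tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$, so that $0\prec\Delta\prec4I$.

The matrix $\Sigma$ is the covariance of an autoregression with innovation variance $v$. Hence $\det\Sigma=v^n/(1-\rho^2)$ and
$$
\mathcal E(u):=v\,u^\top\Sigma^{-1}u=\rho\sum_{i<n}(u_{i+1}-u_i)^2+(1-\rho)^2|u|^2+\rho(1-\rho)(u_1^2+u_n^2).\tag{2}
$$
For $K>0$ and $X\in\mathbb R^n$, we also have
$$
X^\top(KI+D\Sigma D)^{-1}X=\min_u\Big\{\frac{|X-Du|^2}K+\frac{\mathcal E(u)}v\Big\}\ge\frac{|X_S|^2}K,\tag{3}
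$$
$$
\det(KI+D\Sigma D)\ge K^{|S|}(K+v)^{|T|},\qquad\Sigma\preceq\min\{n\sigma^2,\,v(1-\rho)^{-2}\}\,I.\tag{4}
$$

Given $(S,k,\gamma)$, the model is a Gaussian linear model with prior $d\theta\,ds/s$. Its marginal likelihood is a homogeneous function of the least-squares residual, and its integral over the unit sphere of residuals does not depend on $(S,k,\gamma)$. By Tonelli's theorem, $m<\infty$ almost surely for $n>d$. The normal–inverse-gamma form of the conditional posterior shows that $Q$ has posterior law $\chi^2_n$. Thus $Q\le2n$ a posteriori.

**Lemma 1.** *Fix $\eta>0$.*

*(i) For large $n$, all $\theta$ and all $|S|\ge\eta n$,*
$$
\sum_{i\in S}(g(x_i)\theta)^2\ge cn|\theta|^2,\qquad|F|^2\ge cn(1+|\theta|^2)/\lambda_n^2.
$$
*With probability tending to one, $|W_S|^2\ge cn$ for all such $(S,\theta)$.*

*(ii) Along any sequence with $\lambda_n^2|F_S|^2=o(n)$, we have $|S\setminus A_n|=o(n)$. If moreover $|S|\ge\eta n$, then $\theta\to\theta^*$.*

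**Proof:** Suppose that $\varphi_n$ converges uniformly to a continuous $\varphi$ and that $\sum_S\varphi_n(x_i)^2=o(n)$. For every $\varepsilon>0$, all but $o(n)$ points of $S$ then lie in $\{|\varphi|\le\varepsilon\}$. Hence $\limsup|S|/n\le\mathrm{Leb}\{\varphi=0\}$.

Applied along subsequences to $g\theta/|\theta|$, whose limits have finitely many zeros, this gives the first inequality. The second holds because $r,g_1,\dots,g_d$ are linearly independent. Next, $\min_\theta|W_S|^2$ is a noncentral chi-square with at least $|S|-d$ degrees of freedom. For small $c$, it is below $cn$ with probability at most $3^{-n}$, and a union bound completes (i).

For (ii), it suffices to treat subsequences on which $|S|/n$ stays away from zero. By (i), $\theta$ is then bounded. Apply the first paragraph to $f_\theta$. By (A2), the only possible limit of $\theta$ is $\theta^*$. Finally, the sets $\{|f_{\theta^*}|\le\varepsilon\}$ decrease to $A$. ∎

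If $\sigma<1/n$, then (4) and Lemma 1 give $Q\ge|W|^2/((n+1)\sigma^2)>2n$. We may therefore restrict all upper bounds to $\sigma\ge1/n$, and we do so from now on.

### A.2 Upper bounds

For $H\succ0$, define the nonrandom quantity
$$
\bar L_H=\det(I+H\Gamma)^{-1/2}\exp\big\{-\tfrac12F^\top(H^{-1}+\Gamma)^{-1}F\big\}\le1.
$$

**Lemma 2.** *Let $\mathcal R$ be nonrandom. Let $H=h_1I-h_2\Delta\succ0$, where $h_1,h_2$ may depend on $\vartheta$ and are uniformly bounded on $\mathcal R$. Then*
$$
m(\mathcal R)\le e^{o_P(n)}\sum_S\pi(S)\int\mathbf 1_{\mathcal R}\,e^{(\operatorname{tr}H-n)/2}\,\bar L_H\,d\pi.\tag{5}
$$
*Moreover, for each $\beta>0$, large $n$ and all $S$,*
$$
\int_{\sigma\ge1/n}\bar L_I^{\,\beta}\,d\pi\le n^C.\tag{6}
$$

**Proof:** With $X\sim\mathcal N(0,\Gamma)$, Gaussian integration gives
$$
\mathbb E\big[L\,e^{z^\top(I-H)z/2}\big]=\mathbb E\,e^{-(X-F)^\top H(X-F)/2}=\bar L_H.
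$$
The laws of large numbers for $|z|^2$ and $z^\top\Delta z$ give $z^\top(I-H)z=n-\operatorname{tr}H+o_P(n)$, uniformly on $\mathcal R$. Tonelli's theorem and Markov's inequality then give (5).

For (6), we use (3), (4) and Lemma 1(i) in two cases.

If $|T|\ge n/2$, then $\det(I+\Gamma)\ge(1+\sigma^2/(2n))^{n/2}$, and the quadratic form in $\bar L_I$ is at least $|\theta|^2/(1+2n\sigma^2)$. Integrating in $\theta$ leaves at most $Cn^d(1+\sigma^2/(2n))^{-1}$. The integral of this against $d\sigma/\sigma$ over $[1/n,\infty)$ is at most $n^C$.

If $|S|\ge n/2$, then $\det(I+\Gamma)\ge(1+s^2)^n$, and the form is at least $|\theta|^2/(1+s^2)$ for $|\theta|\ge C$. Integrating in $\theta$ and in $s\ge\sqrt k/n$ leaves at most $C\log(2n/k)$, which is integrable under the Beta prior of $k$. ∎

### A.3 Lower bounds

When $R_n\to R<\infty$, write $R_0=\lim R_n(\theta_0)$ and
$$
V=R+2,\qquad V_0=R_0+2,\qquad\omega=\frac V{\sqrt{2(V-1)}}=\frac1{p_c}.
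$$

**Lemma 3.**

*(i) If $R_n\to R<\infty$, then*
$$
\log m\ge-\tfrac n2\big[1+\min\{2R^{1/3},\log V_0\}\big]+o_P(n).
$$

*(ii) If $\liminf R_n>0$, then*
$$
\log m\ge-\frac n2\Big[1+2\,\mathrm{Ent}(p)+(1-p)\log\Big(4+\frac{R_n}{1-p}\Big)\Big](1+o_P(1)).
$$

*(iii) If $R_n\to R<\infty$ and $p\omega>1$, then $\log m\ge-\frac n2(1+\log V)+cn+o_P(n)$.*

**Proof:** In each case we choose values $(\theta_1,s_1,v_1)$ and integrate over the box
$$
|\theta-\theta_1|\le\lambda_n/n,\qquad|s/s_1-1|\le1/n,\qquad|v/v_1-1|\le1/n,\qquad\gamma\ge1-1/n.
$$
For our choices its prior mass is at least $(\lambda_n/n)^C$, and this factor is absorbed by the error terms. For $S=\emptyset$ or $S=A_n$, formula (2) gives, uniformly on the box,
$$
\mathcal E(F)\sim nR_n(\theta_1),\qquad\mathcal E(F+Dz)=\big(nR_n(\theta_1)+2|T|\big)(1+o_P(1)).\tag{7}
$$
Indeed, the cross term has variance $O(\mathcal E(F))$, and the coefficients in (2) vary by factors $1+o(1)$ over the box.

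Let $q(W_T)=(\det\Sigma_T)^{-1/2}\exp(-W_T^\top\Sigma_T^{-1}W_T/2)$. Since $(\Sigma_T^{-1})_{ii}\le(\Sigma^{-1})_{ii}\le2/v$, Hadamard's inequality gives
$$
L\ge(1+2s^2/v)^{-|T|/2}\,q(W_T)\prod_{i\in S}s^{-1}e^{-W_i^2/(2s^2)}.\tag{8}
$$

(i) Take $S=\emptyset$, $\theta_1=\theta_0$, $v_1=V_0$ and an arbitrarily small $s_1$. Then (7) and (8) give the bound with $\log V_0$.

For the other bound, take $S=\emptyset$, $\theta_1=\theta^*$ and $s_1=1$. Choosing $u=F$ in (3) gives $Q\le n+nR/v_1+o_P(n)$. Also
$$
\frac1n\log\det\Gamma\le\frac1\pi\int_0^\pi\log(v_1+2-2\cos t)\,dt+o(1)=2\operatorname{arsinh}\frac{\sqrt{v_1}}2+o(1)\le\sqrt{v_1}+o(1).
$$
Take $v_1=R^{2/3}$, or $v_1$ arbitrarily small if $R=0$.

(ii) Take $S=A_n$, $\theta_1=\theta^*$, $s_1=1$ and $v_1=2+R_n/(1-p)$. The set $T$ has a bounded number of runs, so $\det\Sigma_T\le n^Cv^{|T|}$. Moreover, $W_T^\top\Sigma_T^{-1}W_T\le\mathcal E(F+Dz)/v$ and $|W_S|^2=pn+o_P(n)$. Now apply (1), (7) and (8).

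(iii) Take $\theta_1=\theta^*$, $v_1=V$ and a small fixed $s_1$, which we write as $s$. Let $\mathcal C$ be the set of $i$ such that $i-1,i,i+1\in A_n$ and $|z_i|\le\sqrt s<|z_{i\pm1}|$. It contains no two neighbors. For $S\subset\mathcal C$, the Markov property therefore makes $q(W)/q(W_T)$ a product of one-site conditional densities.

Put $\bar z_i=(z_{i-1}+z_{i+1})/2$ and
$$
\Omega_i=s^{-1}e^{-z_i^2/(2s^2)}\sqrt{V/2}\;e^{(z_i-\bar z_i)^2/V}.
$$
By (1), $\pi(S)\ge n^{-C}(ts)^{|S|}(1-ts)^n$ for $0<t<1$. Summing (8) over $S\subset\mathcal C$ gives
$$
m\ge e^{-\frac n2(1+\log V)+o_P(n)}\,(1+2s^2/V)^{-n/2}(1-ts)^n\prod_{i\in\mathcal C}(1+ts\,\Omega_i).
$$
By the law of large numbers, the last three factors have exponential rate
$$
G(s,t)=-\tfrac12\log(1+2s^2/V)+\log(1-ts)+p\,\mathbb E\big[\mathbf 1_{\{|z_i|\le\sqrt s<|z_{i\pm1}|\}}\log(1+ts\,\Omega_i)\big].
$$
Substitute $z_i=sx$ and apply Fatou's lemma. With $\bar z\sim\mathcal N(0,1/2)$,
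$$
\liminf_{s\to0}\frac{G(s,t)}{st}\ge-1+\frac p{t\sqrt{2\pi}}\int\mathbb E\log\Big(1+te^{-x^2/2}\sqrt{V/2}\,e^{\bar z^2/V}\Big)dx.
$$
As $t\to0$, the right side tends to $-1+p\sqrt{V/2}\,(1-1/V)^{-1/2}=p\omega-1>0$. Hence $G(s,t)>0$ for some $s$ and $t$. ∎

### A.4 Localization of the parameters

**Lemma 4.** *Let $R_n\to R<\infty$ and $\mathcal K=\{\sigma\ge1/n,\ \bar L_I\ge e^{-Bn}\}$, where $B$ is a large constant. Then $\mathcal K$ holds a posteriori, and its section at each $S$ has prior mass at most $e^{o(n)}$, uniformly in $S$. Uniformly on $\mathcal K$,*
$$
s\le C,\qquad v\le C,\qquad|F_S|^2\le Cn,\qquad|S\setminus A_n|=o(n).
$$
*If $R>0$, then also $|\theta|\le C$, $v\ge c$ and $n(1-\rho)\le C$.*

**Proof:** Outside $\mathcal K$ we have $\bar L_I\le e^{-Bn/2}\bar L_I^{1/2}$, so Lemmas 2 and 3(i) give the first claim. By (6), each section has mass at most $e^{\beta Bn}n^C$ for every $\beta>0$.

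On $\mathcal K$ we have $\det(I+\Gamma)\le e^{2Bn}$ and $F^\top(I+\Gamma)^{-1}F\le2Bn$. By (3) and (4), $s\le C$ and $|F_S|^2\le Cn$. Lemma 1(ii) gives $|S\setminus A_n|=o(n)$. Thus $|T|\ge(1-p)n/2$, and (4) gives $v\le C$.

Finally, Lemma 1(i) and (4) give
$$
c(1+|\theta|^2)/\lambda_n^2\le1+s^2+v(1-\rho)^{-2}.
$$
If $R>0$, this implies $(1+|\theta|^2)\,n^2(1-\rho)^2\le Cv$. The remaining claims follow because $n(1-\rho)\ge1/2$ and $v\le C$. ∎

## B Proof of Theorem 1

The equivalence follows from (a), (b) and (c) by passing to subsequences.

**Part (a).** Let $\Lambda=\frac12\log R_n\to\infty$. Lemma 3(ii) gives $\log m\ge-(1-p+o_P(1))n\Lambda$. By (5) and (6) with small $\beta$, the event
$$
\bar L_I\ge\exp\{-(1-p+\varepsilon)n\Lambda\}\tag{9}
$$
holds a posteriori for each $\varepsilon>0$. It therefore does so for some sequence $\varepsilon=\varepsilon_n\to0$.

On this event, $1+s^2\le R_n^{1-p+\varepsilon_n}$ and $F^\top(I+\Gamma)^{-1}F\le2n\Lambda$. By (3), $\lambda_n^2|F_S|^2=o(n)$, so $|S\setminus A_n|=o(n)$. Lemma 1(i) and (4) give
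$$
cn^3R_n\le|F|^2\le2n\Lambda\,(1+s^2+4n^2v),
$$
whence $v\ge cR_n/\Lambda$. Since $\det(I+\Gamma)\ge v^{|T|}$, inequality (9) forces $|T|\le(1-p+o(1))n$. Therefore $|S\triangle A_n|=o(n)$, and $\theta\to\theta^*$ by Lemma 1(ii).

**Part (b).** We show that a nearly correct allocation is outweighed by those obtained from it by moving a few valid observations to $\mathfrak M_1$.

For small $\eta$, let $\mathcal B$ be the part of $\mathcal K$ on which $Q\le2n$ and $|A_n\setminus S|\le\eta n$. Below, constants do not depend on $\eta$, and $\epsilon(\eta)$ denotes positive quantities tending to zero with $\eta$. All estimates are uniform on $\mathcal B$, with probability tending to one.

Lemma 1(i), applied to $S\cap A_n$, gives $|\theta-\theta^*|\le C\lambda_n$ and $s^2\ge|W_S|^2/Q\ge c$. Hence $|F_i|\le C$ on $A_n$. The law of large numbers for the tails of $z_i^2$ then gives
$$
\sum_{i\in A_n\setminus S}W_i^2\le\epsilon(\eta)\,n.\tag{10}
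$$
Choose a component $[a,a']$ of $A$ with $a<a'$, and let $J$ be the set of indices in its middle third. We compare $S$ with $S\setminus U$, where $U\subset S\cap J$ and $|U|=l=\lfloor\mu n\rfloor$ for a small $\mu>0$.

*The quadratic form.* Let $u$ be the unique minimizer in the representation (3) of $Q$. Since $|S\setminus A_n|=o(n)$, there are $t,t'\in T$ with $x_t=a-o(1)$ and $x_{t'}=a'+o(1)$, lying outside $[a,a']$. If $a=0$ take $t=1$ instead, and if $a'=1$ take $t'=n$.

By continuity of $f_{\theta^*}$, we have $W_i=o(n)$ on $[t,t']$. Also $|u_i-W_i|\le s\sqrt{2n}$ on $T$. Thus $|u_i|\le\ell_n$ on $T\cap[t,t']$ for some $\ell_n=o(n)$. Truncating $u$ at $\pm\ell_n$ on $[t,t']$ leaves $Du$ unchanged and does not increase (2). By uniqueness, $|u_i|\le\ell_n$ on all of $[t,t']$.

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to zero on the middle third and to one outside $[a,a']$. Put $u'_i=\chi(x_i)u_i$. The increments of $u'$ exceed those of $u$ in absolute value by at most $C\ell_n/n$, and $\mathcal E(u)\le Cn$. Hence $\mathcal E(u')\le\mathcal E(u)+o(n)$.

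Moreover, $u'=0$ on $U$, and $(W_i-u_i')^2\le(W_i-u_i)^2+W_i^2$ by convexity. Using $u'$ in (3), together with (10), we obtain
$$
Q(S\setminus U)\le Q(S)+\epsilon(\eta)\,n.
$$

*The determinant.* Move the elements of $U$ to $T$ from left to right. Each move multiplies $\det\Gamma$ by a conditional variance under $\mathcal N(0,s^2I+\Sigma)$, divided by $s^2$. The first factor is at most $Cn$. Each later one is at most $(2s^2+vj)/s^2\le Cj$, where $j$ is the distance to the preceding element of $U$. By the arithmetic–geometric mean inequality, the product is at most $Cn(C/\mu)^l$.

*Counting.* For small $\eta$, there are at least $(c/\mu)^l$ choices of $U$. Since $|T|\ge(1-p)n/2$, we also have $\pi(S\setminus U)\ge c^l\pi(S)$. Therefore
$$
\sum_U\pi(S\setminus U)\,L(S\setminus U,\vartheta)\ge(c/\sqrt\mu)^l\,e^{-\epsilon(\eta)n}\,\pi(S)\,L(S,\vartheta).
$$
A given set $S\setminus U$ arises from at most $e^{\epsilon(\eta)n}$ sets $S$, because $S$ is recovered by specifying $A_n\setminus S$. Fix $\mu$ with $c/\sqrt\mu\ge2$, and then take $\eta$ small. This gives $m(\mathcal B)\le e^{-cn}m$. Hence $|S|/n\le p-\eta+o(1)$ a posteriori.

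**Part (c).** Under the prior, given $|S|=l$, the set $S$ avoids $N$ specified indices with probability at most $(1-l/n)^N$. On $\mathcal K$, it avoids one of $e^{o(n)}$ sets of size $(1-p-o(1))n$. Apply (5) with $H=h_1I$ for arbitrarily small $h_1$, and use $\bar L_H\le1$. For $0<a<1$ this gives
$$
m(\mathcal K,\ |S|\ge an)\le e^{-n/2+o_P(n)}(1-a)^{(1-p)n}.
$$
By Lemma 3(i), this is negligible as soon as $-(1-p)\log(1-a)>R^{1/3}$. ∎

## C Proofs of Theorems 2 and 3

Let $V(\theta)=2+\lim R_n(\theta)\ge V_0>4$, so that $V(\theta^*)=V$. We apply Lemma 2 on $\mathcal K$ with
$$
H=\frac{V(\theta)I-\Delta}v\succ0.
$$
This choice removes $\lambda$, $k$ and $\gamma$ from the bound. What remains is the determinant of
$$
M_S(V)=\Delta+D(VI-\Delta)D.
$$
This tridiagonal matrix has diagonal entries $2$ on $S$ and $V$ on $T$. The entry between two neighbors is $0$ if both lie in $T$, and $-1$ otherwise.

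**Lemma 5.** *Uniformly on $\mathcal K$,*
$$
e^{\operatorname{tr}H/2}\,\bar L_H\le e^{o(n)}\det M_S(V(\theta))^{-1/2}.
$$

**Proof:** Let $P=\mathrm{diag}(1,0,\dots,0,1)$ and $M=M_S(V(\theta))$. By (2), $v\Sigma^{-1}\succeq\rho(\Delta-\rho P)$. Hence
$$
\det(I+H\Gamma)\ge\det(I+HD\Sigma D)=\frac{\det(v\Sigma^{-1}+vDHD)}{1-\rho^2}\ge\rho^n\det(M-\rho P)\ge\rho^n(1-\rho)^2\det M.
$$
The last step uses $M\succeq P$ and $\operatorname{rank}P=2$. By Lemma 4, $\rho^n(1-\rho)^2\ge c/n^2$.

It remains to show that
$$
F^\top(H^{-1}+\Gamma)^{-1}F\ge\frac{n(V(\theta)-2)}v-o(n)=\operatorname{tr}H-o(n).\tag{11}
$$
It suffices to prove this along a subsequence of any sequence in $\mathcal K$. By Lemmas 1(ii) and 4, we may assume that $\theta\to\theta_1$, and that either $|S|=o(n)$ or $\theta_1=\theta^*$.

We have $H^{-1}+s^2I\preceq KI$ for a constant $K$. The left side of (11) is thus at least the minimum in (3) with $X=F$. The choice $u=F$ shows that this minimum is $O(n)$.

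Let $u$ attain the minimum. Let $\psi_n$ interpolate the values $\lambda_nu_i$ linearly at the $x_i$, and be constant on $[0,1/n]$. Since $\rho\to1$ and $n(1-\rho)\ge1-o(1)$, formula (2) gives
$$
C\ge n\lambda_n^2\,\mathcal E(u)\ge(1-o(1))\Big[\int\psi_n'^2+\frac1n\sum_i\psi_n(x_i)^2+\psi_n(0)^2+\psi_n(1)^2\Big].
$$
Along a subsequence, $\psi_n$ converges to some $\psi$, uniformly and weakly in $H^1$. Moreover,
$$
\sum_{i\in T}(f_\theta-\psi_n)^2(x_i)=O(n\lambda_n^2)\to0.
$$
If $|S|=o(n)$, it follows that $\psi=f_{\theta_1}$. If $\theta_1=\theta^*$, then $|S\setminus A_n|=o(n)$ gives $\psi=f_{\theta^*}$ off $A$, while $f_{\theta^*}$ vanishes on $A$. In both cases $\|\psi\|\ge\|f_{\theta_1}\|$. Weak lower semicontinuity yields $\mathcal E(u)\ge n(V(\theta_1)-2)-o(n)$, which proves (11). ∎

The next lemma controls all collective reallocations.

**Lemma 6.** *Let $V>4$, and put*
$$
w(S)=\Big(\frac{V^n}{\det M_S(V)}\Big)^{1/2},\qquad\omega=\frac V{\sqrt{2(V-1)}},\qquad b=\frac{V+1}{\sqrt{8(V-1)}}.
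$$
*Then $1<b<\omega$ and $w(S)\le V^{|S|}$. For every set $A'$ of $N$ indices and every $l\le N$,*
$$
\sum_{S\subset A',\,|S|=l}w(S)\le\frac1{l!}\prod_{j=0}^{l-1}(\omega N-bj).\tag{12}
$$

**Proof:** We have $b=\omega-V/(4\omega)$, and $b>1$ is equivalent to $(V-3)^2>0$.

Let $\xi_i$ be the reciprocal of the $i$th pivot of $M_S(V)$, with $\xi_0=0$. Then
$$
\xi_i=\frac1{2-\xi_{i-1}}\quad(i\in S),\qquad\xi_i=\frac1{V-\xi_{i-1}\mathbf 1_{\{i-1\in S\}}}\quad(i\in T).
$$
By induction, $\xi_i<1$. For $i\in T$ we have $\xi_i\le1/(V-1)$, and $\xi_i=1/V$ if $i-1\notin S$. Hence $\det M_S\ge V^{n-2|S|}$, that is, $w(S)\le V^{|S|}$.

Fix $i\in T$. Put $\xi=\xi_{i-1}$, and let $\xi'$ be its counterpart at $i+1$, computed from the right. The matrices $M_S$ and $M_{S\cup\{i\}}$ agree outside row and column $i$. Their Schur complements give
$$
\tau_i^2:=\frac{w(S\cup\{i\})^2}{w(S)^2}=\frac{V-\xi\mathbf 1_{\{i-1\in S\}}-\xi'\mathbf 1_{\{i+1\in S\}}}{2-\xi-\xi'}.
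$$
Let $J_i$ be the total length of the runs of $S$ adjacent to $i$, so that $\sum_{i\in T}J_i\le2|S|$. There are three cases.

1. Suppose that $J_i=0$ and that neither $i-2$ nor $i+2$ lies in $S$. Then $\xi,\xi'\le1/V$, so $\tau_i\le\omega$.

2. Suppose that $J_i=0$ and that $i-2$ or $i+2$ lies in $S$. There are at most $2|S|$ such indices, and
$$
\tau_i^2-\omega^2\le\frac{V(V-1)}{2(V-2)}-\omega^2=\frac V{2(V-1)(V-2)}\le\frac13.
$$

3. Suppose that $J_i\ge1$. Along a run of $S$, the quantity $1/(1-\xi_j)$ increases by one at each step. Therefore
$$
\frac1{2-\xi-\xi'}\le\frac14\Big(\frac1{1-\xi}+\frac1{1-\xi'}\Big)\le\frac14\Big(J_i+2\,\frac{V-1}{V-2}\Big).
$$
The numerator of $\tau_i^2$ exceeds its denominator by at most $V-2+1/(V-1)$. Since $\omega^2=\frac{V+1}2+\frac1{2(V-1)}$, we obtain
$$
\tau_i^2-\omega^2\le\frac1{2(V-1)(V-2)}+\frac{J_i}4\Big(V-2+\frac1{V-1}\Big)\le\frac{J_i}4\Big(V-\frac43\Big).
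$$

Adding the three cases gives $\sum_{i\in T}(\tau_i^2-\omega^2)_+\le V|S|/2$. Hence
$$
\sum_{i\in T}(\tau_i-\omega)_+\le\frac V{4\omega}|S|=(\omega-b)|S|.
$$
For $S\subset A'$, it follows that $\sum_{i\in A'\setminus S}w(S\cup\{i\})\le(\omega N-b|S|)\,w(S)$. Summing over $|S|=j$ counts each set of size $j+1$ exactly $j+1$ times. Since $w(\emptyset)=1$, induction gives (12). ∎

**End of the proofs.** Fix $0<\eta<1/2$. Split $\mathcal K$ into $\mathcal K^-$, where $|S|\le\eta n$, and $\mathcal K^+$, where $|S|>\eta n$.

For any Borel set $\Theta\subset\mathbb R^d$, Lemmas 2, 4 and 5 and the bound $w(S)\le V^{|S|}$, applied with $V(\theta)$, give
$$
\log m(\mathcal K^-,\ \theta\in\Theta)\le-\frac n2\Big[1+(1-2\eta)\log\inf_\Theta V(\theta)\Big]+o_P(n).\tag{13}
$$

On $\mathcal K^+$, Lemma 1(ii) gives $\theta\to\theta^*$ uniformly. Since
$$
M_S(V')\succeq\min\Big\{1,\frac{V'-4}{V-4}\Big\}M_S(V)\qquad(V'>4),
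$$
we may replace $V(\theta)$ by $V$ in Lemma 5 at a cost $e^{o(n)}$. Also $\max_{i\in S}|f_\theta(x_i)|\le C\sqrt n\,\lambda_n\to0$. All the sets $S$ occurring in $\mathcal K^+$ therefore lie in one nonrandom set $A'$ of size $N=pn+o(n)$. By (1) and (12),
$$
\sum_{S\subset A',\,|S|=l}\pi(S)\,w(S)\le\prod_{j<l}\frac{\omega N-bj}{n-j}.
$$
Put
$$
\kappa=\max_{0\le t\le p}\frac{\omega p-t}{1-t}=\max\Big\{1,\frac{p(1-p_c)}{p_c(1-p)}\Big\}.
$$
The factor of index $j$ is at most $\kappa+o(1)-(b-1)j/n$. Summing over $\eta n<l\le N$ gives
$$
\log m(\mathcal K^+)\le-\frac n2(1+\log V)+pn\log\kappa-c\eta^2n+o_P(n).\tag{14}
$$

Under the hypothesis of Theorem 2(a) or Theorem 3(a), we have $2p\log\kappa\le\log(V/V_0)$. By (14) and Lemma 3(i), the set $\mathcal K^+$ is then negligible for every $\eta$, so $\alpha\to0$. For $\Theta=\{|\theta-\theta_0|\ge\varepsilon\}$ we have $\inf_\Theta V(\theta)>V_0$. Thus (13), with $\eta$ small, gives $\theta\to\theta_0$.

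Under the hypothesis of Theorem 2(b), Lemma 3(iii) gives
$$
\log m\ge-\frac n2(1+\log V_0)+cn+o_P(n).
$$
Under the hypothesis of Theorem 3(b), Lemma 3(ii) gives the same bound. By (13) with $\Theta=\mathbb R^d$, the set $\mathcal K^-$ is negligible for small $\eta$. The posterior therefore concentrates on $\mathcal K^+$, where $|S|>\eta n$ and $\theta\to\theta^*$. ∎
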